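# Exactly 2q Regular LTI Filters Are Needed to Make DREM Nonsingular at Almost All Times After Excitation, for Every Regressor

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns dynamic regressor extension and mixing (DREM) estimators of $q$ parameters built on linear time-invariant (LTI) filters. Existing guarantees fix the regressor first and then exclude a null set of poles that depends on it. We give one explicit bank of $2q$ stable LTI filters, half of them non-rational, that works for *every* bounded regressor. At all but countably many times, its extended regressor has the same kernel as the Gramian of the past data, so interval excitation is always preserved. For regressors with a uniform $\mathcal L_1$ modulus of continuity, the mixed regressor is persistently exciting (PE) if and only if the original one is. On each uniform class of such PE regressors, the $2q$ filters can be taken rational. We also prove that $2q$ is optimal among *regular* banks, that is, those with smooth impulse responses, integrable derivatives and finite relative degrees. For every regular bank of at most $2q-1$ filters, some Lipschitz PE regressor makes the mixed regressor vanish on a periodic sequence of intervals.

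**Index Terms:** parameter estimation, persistent excitation, regressor extension, zero dynamics.

## I. Introduction

Let an unknown vector $\theta\in\mathbb R^q$ be related to measured signals by the linear regression equation (LRE)
$$y(t)=\phi^\top(t)\theta,\qquad t\ge0, \tag{1}$$
where $y$ is scalar and the regressor $\phi$ is bounded and measurable. The gradient estimator for (1) is globally exponentially stable (GES) precisely when $\phi$ is *persistently exciting* [1]. We say that $\phi$ is $(T,\delta)$-PE, with $T,\delta>0$, if
$$\int_t^{t+T}\phi(s)\phi^\top(s)\,ds\ge\delta I_q\qquad\forall t\ge0 .$$

The DREM estimator [2] filters (1) and turns it into $q$ scalar equations whose common regressor is a determinant. Each parameter error then decreases monotonically, at a separately tunable rate. The risk is that the filters may lose excitation that was present in $\phi$. Yi and Ortega [3] asked whether LTI filters avoid this loss, and gave positive answers for a given regressor and almost all poles.

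A designer, however, chooses the filters before the regressor is known, and in adaptive control the regressor depends on that choice. The purpose of this note is to decide whether one LTI bank can serve all regressors, and how many filters it needs. We ask that the determinant be nonzero at almost every time at which the data determine $\theta$. We show that $2q$ filters achieve this if a non-rational element is allowed. We also show that fewer cannot, within the regular banks of Definition 2.

*Notation.* We write $p=d/dt$, also used as the Laplace variable, and $\bar q=\{1,\dots,q\}$. Signals on $[0,\infty)$ are extended by zero, and $*$ is convolution. A smooth function is *flat* if it vanishes at $0$ together with all its derivatives. Otherwise its *order* is that of its first nonzero derivative at $0$.

## II. Regressor Extension and DREM

### A. The extended LRE

A *bank* of $\ell$ LTI filters is given by real impulse responses $h_1,\dots,h_\ell\in\mathcal L_1[0,\infty)$. Put $h=\operatorname{col}(h_1,\dots,h_\ell)$. Filtering (1) from zero initial conditions gives
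$$Y(t)=\Phi(t)\theta,\qquad Y=h*y,\qquad \Phi=h*\phi^\top\in\mathbb R^{\ell\times q}. \tag{2}$$
The classical choice is due to Lion [4]:
$$\mathcal H_i(p)=\frac{\lambda_i}{p+\lambda_i},\qquad i\in\bar q, \tag{3}$$
with distinct $\lambda_i>0$. Kreisselmeier's extension [5] instead uses filters whose coefficients depend on the regressor. It produces $\dot\Phi=-\alpha\Phi+\phi\phi^\top$, with $\alpha>0$.

The information available at time $t$ is described by the Gramian
$$G(t)=\int_0^t\phi(s)\phi^\top(s)\,ds .$$
The regressor is *interval exciting* (IE) on $[t_0,t_1]$ if $G(t_1)-G(t_0)>0$. Every bank satisfies $\ker G(t)\subseteq\ker\Phi(t)$, and information is lost when the inclusion is strict.

**Definition 1.** A bank is *faithful* if, for every bounded measurable $\phi:[0,\infty)\to\mathbb R^q$, we have $\ker\Phi(t)=\ker G(t)$ for almost all $t\ge0$.

### B. The DREM estimator

As in [3], multiply (2) by $\operatorname{adj}\{\Phi^\top\Phi\}\Phi^\top$ to obtain
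$$\mathcal Y_N=\Delta_N\theta,\qquad \Delta_N:=\det\{\Phi^\top\Phi\}.$$
The estimators $\dot{\hat\theta}_i=\gamma_i\Delta_N(\mathcal Y_{N,i}-\Delta_N\hat\theta_i)$, with $\gamma_i>0$, have the error equations
$$\dot{\tilde\theta}_i=-\gamma_i\Delta_N^2\tilde\theta_i,\qquad i\in\bar q. \tag{4}$$
These are GES if and only if $\Delta_N$ is PE. Adaptation stops whenever $\Phi$ loses column rank. The benchmark for preservation of excitation is the following result.

**Proposition 1** ([6]). For Kreisselmeier's extension:

- **C1** $\phi$ is PE if and only if $\det\Phi$ is PE.
- **C2** If $\phi$ is IE, then so is $\det\Phi$.

That extension also satisfies $\ker\Phi(t)=\ker G(t)$, since $e^{-\alpha t}G(t)\le\Phi(t)\le G(t)$.

Less is known for LTI filters, whose effect on the determinant is raised as a research question in [7]. Identification under periodic excitation is treated in [8], for almost all filters. The closest work is [3], which uses $q+1$ filters of the form (3) with complex poles. For a given IE regressor and almost all poles, it obtains $\Delta_N(t)>0$ from some time on. Its PE result further requires bounded derivatives and a recurrent rank condition on $[\phi,\dot\phi,\dots,\phi^{(q-1)}]$.

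The arguments of [3] rest on injectivity theorems for Kazantzis–Kravaris–Luenberger (KKL) observers [9], [10], as does the recent work [11]. In these theorems the excluded poles depend on the system being observed, so they do not yield a faithful bank. Our objective is to construct one, and to find its least size in the following class.

**Definition 2.** A bank is *regular* if each $h_i$ is $C^\infty$ on $[0,\infty)$ with all derivatives integrable, and no nonzero function in $\operatorname{span}\{h_1,\dots,h_\ell\}$ is flat.

The last condition says that every nonzero combination of the filters has finite relative degree. All stable, strictly proper rational banks are regular, whatever their order. So is every exponentially stable infinite-dimensional bank $h(t)=Ce^{At}B$ with bounded operators $A,B,C$.

## III. A Modification of Lion's Filter Bank

Fix $0<a<b$ and a finite positive measure $\mu$ on $[a,b]$. Define
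$$\mathcal K(p)=\int\frac{d\mu(\lambda)}{p+\lambda},\qquad k(t)=\int e^{-\lambda t}\,d\mu(\lambda).$$
For Lebesgue measure, $\mathcal K(p)=\log\frac{p+b}{p+a}$. When $\mu$ has finite support, $\mathcal K$ is rational.

We apply Lion's filters twice, once to the data and once to the data prefiltered by $\mathcal K$. The resulting bank is
$$\mathcal H_1,\dots,\mathcal H_q,\quad \mathcal H_1\mathcal K,\dots,\mathcal H_q\mathcal K . \tag{5}$$
Its impulse responses are analytic and all their derivatives decay exponentially, so it is regular.

We will also apply (5) to signals $\psi\in\mathcal L_\infty(\mathbb R;\mathbb R^q)$ with an infinite past, writing $\Phi_\psi=h*\psi^\top$. Let $D(p)=\prod_i(p+\lambda_i)$, and let $z$ be the bounded solution of $D(p)z=\psi$. Then $z$ is $C^{q-1}$, and its derivatives up to order $q$ are bounded. The signals
$$x_n(t)=\int_0^\infty k^{(n)}(s)z(t-s)\,ds,\qquad n\ge0,$$
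are $C^1$ and satisfy
$$\dot x_n=x_{n+1}+k^{(n)}(0)\,z . \tag{6}$$

The rows of $\Phi_\psi$ are obtained by applying the polynomials $\lambda_i\prod_{j\ne i}(p+\lambda_j)$ to $z$ and to $x_0$. These polynomials form a basis of those of degree less than $q$. By (6), $x_0^{(i)}-x_i$ is a combination of $z,\dots,z^{(i-1)}$. Therefore
$$\text{row space of }\Phi_\psi(t)=\operatorname{span}\{z(t),\dots,z^{(q-1)}(t),\,x_0(t),\dots,x_{q-1}(t)\}. \tag{7}$$

Finally, fix $M,T,\delta>0$ and a function $\omega$ with $\omega(r)\to0$ as $r\downarrow0$. Let $\mathcal C=\mathcal C(M,T,\delta,\omega)$ be the class of $(T,\delta)$-PE regressors with $|\phi|\le M$ and
$$\int_t^{t+T}|\phi(s+r)-\phi(s)|\,ds\le\omega(r)\qquad\forall t\ge0,\ r>0. \tag{8}$$
A bound of the form (8) holds for every uniformly continuous regressor. It also holds for every regressor with uniformly bounded variation per unit time, such as a square wave.

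## IV. Main Results

The first result shows that $2q$ filters suffice.

**Proposition 2.** Consider the bank (5), with any distinct $\lambda_i>0$.

- **P1** Let $\mu$ have infinite support. For every bounded measurable $\phi$,
$$\ker\Phi(t)=\ker G(t)$$
for all $t\ge0$ outside a countable set. In particular, if $\phi$ is IE on $[t_0,t_1]$, then so is $\Delta_N$, and $\Delta_N(t)>0$ for all but countably many $t\ge t_1$.

- **P2** For each class $\mathcal C$ there is an integer $m_\star$, depending only on $\mathcal C$ and $[a,b]$, with the following property. Let the support of $\mu$ be infinite, or finite with at least $m_\star$ points. Then for each $\varepsilon>0$ there is $c>0$ such that
$$\operatorname{meas}\{s\in[t,t+1]:\Delta_N(s)<c\}\le\varepsilon\qquad\forall\phi\in\mathcal C,\ t\ge T. \tag{9}$$
Hence $\Delta_N$ is PE and (4) is GES, with constants common to the whole class.

- **P3** For every $\mu$ and every bounded measurable $\phi$, if $\Delta_N$ is PE, then $\phi$ is PE.

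*Proof.* We first show that, outside a countable set of times, the bank detects every direction detected by a first-order filter $1/(p+\lambda)$ with $\lambda\in\operatorname{supp}\mu$. This step uses Lemma 1 of the Appendix. Analyticity in $\lambda$, used as in [9], then gives **P1**, and compactness gives **P2**.

Let $\psi\in\mathcal L_\infty(\mathbb R;\mathbb R^q)$. By (6), (7) and Lemma 1, there is a countable set $\mathcal E_\psi$ outside which *all* the vectors $x_n(t)$ lie in the row space of $\Phi_\psi(t)$. Take $t\notin\mathcal E_\psi$ and $v\in\ker\Phi_\psi(t)$, and put
$$J(\lambda)=\int_0^\infty e^{-\lambda s}v^\top z(t-s)\,ds,\qquad F(\lambda)=\int_0^\infty e^{-\lambda s}v^\top\psi(t-s)\,ds .$$
For every $n\ge0$,
$$0=v^\top x_n(t)=\int(-\lambda)^nJ(\lambda)\,d\mu(\lambda).$$
Polynomials are dense in $C[a,b]$, so $\int J^2d\mu=0$, and $J$ vanishes on $\operatorname{supp}\mu$. By (7) we also have $v^\top z^{(i)}(t)=0$ for $i<q$. Integration by parts then gives $F(\lambda)=D(-\lambda)J(\lambda)$. Thus
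$$t\notin\mathcal E_\psi,\quad v\in\ker\Phi_\psi(t)\quad\Longrightarrow\quad F=0\ \text{ on }\operatorname{supp}\mu . \tag{10}$$

For **P1**, take $\psi=\phi$. The function $F$ is holomorphic for $\operatorname{Re}\lambda>0$, and by (10) it vanishes on an infinite subset of $[a,b]$. Hence $F\equiv0$. Uniqueness of the Laplace transform gives $v^\top\phi=0$ almost everywhere on $[0,t]$, that is, $v\in\ker G(t)$. If $\phi$ is IE on $[t_0,t_1]$, then $G(t)>0$ from some time strictly before $t_1$ on. This gives the remaining assertions of **P1**.

For **P2**, let $\Omega$ be the weak-$*$ closure in $\mathcal L_\infty(\mathbb R;\mathbb R^q)$ of
$$\{\phi(t+\cdot):\phi\in\mathcal C,\ t\ge T\}.$$
It is compact, metrizable and invariant under forward shifts. By (8) and the Kolmogorov–Riesz theorem, the restrictions of the shifted regressors to $[-T,0]$ form a precompact set in $\mathcal L_1$. They are uniformly bounded, so their Gramians pass to weak-$*$ limits:
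$$\int_{-T}^0\psi\psi^\top ds\ge\delta I_q\qquad\forall\psi\in\Omega. \tag{11}$$

Consider the functions $F$ associated with $t=0$, $\psi\in\Omega$ and $|v|=1$. They satisfy $|F(\lambda)|\le M/\operatorname{Re}\lambda$, and each value $F(\lambda)$ depends continuously on $(\psi,v)$. They therefore form a compact family for locally uniform convergence. By (11), none is identically zero. Hurwitz's theorem gives an integer $m_\star$ such that each has fewer than $m_\star$ zeros in $[a,b]$.

Let $\operatorname{supp}\mu$ have at least $m_\star$ points. Shift invariance and (10) give
$$\det\{\Phi_\psi^\top(s)\Phi_\psi(s)\}>0\qquad\forall\psi\in\Omega,\ s\in[0,\infty)\setminus\mathcal E_\psi. \tag{12}$$
Suppose that (9) fails for some $\varepsilon$. Then there are $\psi_n\in\Omega$ for which the sets
$$E_n=\{s\in[0,1]:\det\{\Phi_{\psi_n}^\top(s)\Phi_{\psi_n}(s)\}<1/n\}$$
have measure greater than $\varepsilon$. Pass to a subsequence with weak-$*$ limit $\psi\in\Omega$. Since $h$ is integrable, $\Phi_{\psi_n}(s)\to\Phi_\psi(s)$ for every $s$. By (12), the indicator of $E_n$ tends to zero almost everywhere, which contradicts dominated convergence. This proves (9).

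For **P3**, suppose that $\phi$ is not PE. Then there are times $t_n$ and unit vectors $v_n$ with $\int_{t_n}^{t_n+2n}(v_n^\top\phi)^2ds\le1/n$. For $t\in[t_n+n,t_n+2n]$,
$$|\Phi(t)v_n|\le n^{-1/2}\|h\|_2+\|\phi\|_\infty\int_n^\infty|h(s)|\,ds .$$
Since $\Phi$ is bounded, the supremum of $\Delta_N$ over these intervals tends to zero. Their lengths tend to infinity, so $\Delta_N$ is not PE. ∎

The second result shows that no regular bank can do with fewer filters.

**Proposition 3.** Consider any regular bank of $\ell\le2q-1$ filters. There are $\Theta,\tau>0$ and a bounded, globally Lipschitz, PE regressor, which is IE on $[0,\Theta]$, such that
$$\Delta_N(t)=0\qquad\forall t\in[j\Theta,\,j\Theta+\tau],\quad j=1,2,\dots$$
Together with **P1**, this shows that the least number of filters in a regular faithful bank is exactly $2q$.

*Proof.* We regard $\phi$ as a control input and look for zero dynamics [12] of the constraint $\operatorname{rank}\Phi<q$. After setting up formal trajectories, we solve the constraint in formal power series, for an affine space of initial states of finite codimension. Real algebraic geometry turns these formal solutions into a feedback law, so their convergence is never needed. Finally, we steer the filters periodically to a state where this feedback applies.

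Discarding dependent rows does not change $\ker\Phi$, so we assume that the $h_i$ are linearly independent.

*Step 1: formal trajectories.* Define
$$S=\operatorname{span}\{h_1,\dots,h_\ell\},\qquad \mathcal S_n=\operatorname{span}\{g^{(i)}:g\in S,\ i\le n\},\qquad \mathcal S=\bigcup_n\mathcal S_n .$$
Identify each $g\in\mathcal S$ with its Laplace transform, so that $p\cdot g=g(0)+g'$. The $\mathbb R[p]$-module generated by the transfer functions of the bank and the constant $1$ is then
$$\mathcal M=\mathbb R[p]\oplus\mathcal S .$$
This sum of vector spaces is direct because the transforms in $\mathcal S$ tend to zero as $p\to+\infty$. The module $\mathcal M$ is finitely generated and torsion free, hence free. Fix an isomorphism $\mathcal M\cong\mathbb R[p]^d$. For $m\in\mathcal M$, write $m[s]\in\mathbb R^d$ for the value of its coordinate vector at $s\in\mathbb R$.

Let $\mathcal A$ be a commutative $\mathbb R$-algebra. A *formal trajectory* is a linear map $X:\mathcal M\to\mathcal A[[t]]^q$ such that $X(pm)=\frac d{dt}X(m)$. Its input is $\phi=X(1)$. Its initial state is the linear map $\xi:\mathcal S\to\mathcal A^q$ given by $\xi(g)=X(g)|_{t=0}$. Every pair $(\xi,\phi)$ determines exactly one formal trajectory, through
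$$X(g)=\sum_{n\ge0}\xi(g^{(n)})\frac{t^n}{n!}+\check g\,\phi,\qquad \check g:=\sum_{n\ge0}g^{(n)}(0)\,p^{-n-1}. \tag{13}$$
Here $p^{-1}$ is integration from zero, so $\check g$ acts as convolution with the Taylor series of $g$. The formal matrix $\Phi$ has rows $X(h_i)^\top$.

*Step 2: formal solutions.* We prove the following claim.

> There are an integer $n_0$ and a linear map $\xi^0:\mathcal S\to\mathbb R^q$ with this property. For every $\mathcal A$, each $\xi$ that agrees with $\xi^0$ on $\mathcal S_{n_0}$ is the initial state of a formal trajectory along which all $q\times q$ minors of $\Phi$ vanish.

Apply Lemma 2 of the Appendix to $S\subset\mathbb R[p]^d$, and consider its two cases.

In case (a), the submodule generated by $S_0$ has rank one, and hence a single generator $g$. Each $\sigma\in S_0$ equals $P(p)g$ for a polynomial $P$. Since the transform $\sigma$ tends to zero at $+\infty$, the generator has no polynomial part. Thus $g\in\mathcal S$ and, as functions of time, $\sigma=P(d/dt)g$. The nonzero elements of $S_0$ are not flat, so $g$ has a finite order $\nu$.

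Take $\xi^0=0$, and take $n_0$ such that $g,\dots,g^{(\nu)}\in\mathcal S_{n_0}$. The first term of (13) is then $O(t^{\nu+1})$. Also, $\check g$ is $p^{-\nu-1}$ times a unit of $\mathbb R[[p^{-1}]]$. Some input therefore gives $X(g)=0$, and then $X$ vanishes on $S_0$. After a constant change of rows, $\Phi$ has at most $\ell-q\le q-1$ nonzero rows. This proves the claim in case (a).

In case (b), start from the formal trajectory
$$X^0(m)=\operatorname{col}\big(e^{s_1t}c_1^\top m[s_1],\dots,e^{s_qt}c_q^\top m[s_q]\big).$$
Let $\xi^0$ be its initial state and $\phi^0$ its input. The $j$-th column of its matrix $\Phi$ is $e^{s_jt}\eta_j$, where $\eta_j\in\mathbb R^\ell$ and $\sum_j\eta_j=0$.

Put $h^j(t)=e^{-s_jt}h(t)$. For the initial state $\xi$ and the input $\phi_j=\phi_j^0+e^{s_jt}u_j$, the $j$-th column becomes
$$e^{s_jt}\big(\eta_j+f_j+\check h^ju_j\big),$$
where $f_j=O(t^{n_0+1})$ depends only on $\xi-\xi^0$. We seek a null vector of $\Phi$ with entries $e^{-s_jt}(1+w_j)$. With $\zeta=\operatorname{col}(u,w)$, the equation to solve is
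$$L\zeta+Q(\zeta)=0, \tag{14}$$
where
$$L=[\check h^1,\dots,\check h^q,\eta_1,\dots,\eta_q],\qquad Q(\zeta)=\sum_j\big[f_j+w_j(f_j+\check h^ju_j)\big].$$

We check that $L$ has rank $\ell$ over the field $\mathbb R((p^{-1}))$. The real row combinations that annihilate all the $\eta_j$ correspond to the subspace $U\subseteq S$ of Lemma 2, whose dimension $r$ is at most $q$. By regularity, $U$ has a basis
$$\sigma_i=\frac{t^{\nu_i}}{\nu_i!}+O(t^{\nu_i+1}),\qquad i=1,\dots,r,$$
with distinct orders $\nu_i$. It suffices to show that the $r\times r$ matrix of the series associated by (13) with the functions $e^{-s_jt}\sigma_i(t)$, $i,j\le r$, is nonsingular.

Replace the columns of this matrix by their divided differences in $s$, of orders $n=0,\dots,r-1$. The $n$-th divided difference of $e^{-st}$ is $(-t)^n/n!+O(t^{n+1})$. The entries therefore become
$$(-1)^n\binom{\nu_i+n}{n}p^{-\nu_i-n-1}\big(1+O(p^{-1})\big).$$
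The binomial coefficient is a polynomial of degree exactly $n$ in $\nu_i$. The leading coefficient of the determinant is thus a nonzero multiple of the Vandermonde determinant of the $\nu_i$. Hence $L$ has rank $\ell$.

It follows that $LL^\sharp=p^{-\rho}I_\ell$ for some integer $\rho\ge0$ and some matrix $L^\sharp$ over $\mathbb R[[p^{-1}]]$. Take $n_0=2\rho$, and consider the map
$$\zeta\longmapsto-L^\sharp\frac{d^\rho}{dt^\rho}Q(\zeta)$$
on $t^{\rho+1}\mathcal A[[t]]^{2q}$. On this set $Q(\zeta)=O(t^{2\rho+1})$, so the set is mapped into itself. If $\zeta-\zeta'=O(t^n)$, then $Q(\zeta)-Q(\zeta')=O(t^{n+\rho+1})$, and the images differ by $O(t^{n+1})$.

Iteration therefore converges, coefficient by coefficient, to a fixed point. This fixed point solves (14), because $p^{-\rho}\frac{d^\rho}{dt^\rho}Q=Q$ when $Q=O(t^\rho)$. The entries of the resulting null vector are units of $\mathcal A[[t]]$. One column of $\Phi$ is thus a combination of the others, and the claim follows.

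*Step 3: a feedback law.* Let $\mathcal X_n$ be the finite-dimensional space of linear maps $\mathcal S_n\to\mathbb R^q$, and let $\pi:\mathcal X_{n+1}\to\mathcal X_n$ be restriction. Write $X_n$ for the restriction of a trajectory to $\mathcal S_n$. Both formal trajectories and the actual signals $X(g)=g*\phi$ satisfy
$$\dot X_n=AX_{n+1}+B\phi, \tag{15}$$
where $(Ax)(g)=x(g')$ and $(B\phi)(g)=g(0)\phi$.

Extend a basis of $\mathcal S_{n_0}$ successively to bases of all the $\mathcal S_n$. Let $\xi$ equal $\xi^0$ on $\mathcal S_{n_0}$, and let it assign $q$ new indeterminates to each further basis element. Take for $\mathcal A$ the real polynomial ring in these indeterminates, and take the formal trajectory given by Step 2. For $n\ge n_0$, put
$$\mathcal I_n=\{P\in\mathbb R[\mathcal X_n]:P(X_n)=0\text{ in }\mathcal A[[t]]\}.$$

The ring $\mathcal A[[t]]$ is an integral domain in which a sum of squares vanishes only if every term does. Hence $\mathcal I_n$ is a real prime ideal. By the real Nullstellensatz [13, Theorem 4.1.4], it is the ideal of all polynomials vanishing on an irreducible real algebraic set $V_n\subseteq\mathcal X_n$. The $q\times q$ minors of $\Phi$ belong to $\mathcal I_n$, so they vanish on $V_n$.

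Setting $t=0$ shows that $V_n$ contains every $x\in\mathcal X_n$ that agrees with $\xi^0$ on $\mathcal S_{n_0}$. Thus $\operatorname{codim}V_n\le\dim\mathcal X_{n_0}$. Since $V_{n+1}\subseteq\pi^{-1}V_n$, these codimensions are also nondecreasing. Fix $n$ for which the codimensions of $V_n$ and $V_{n+1}$ agree. The set $\pi^{-1}V_n$ is irreducible, and its proper algebraic subsets have lower dimension. Therefore
$$V_{n+1}=\pi^{-1}V_n . \tag{16}$$

Let the polynomials $P_i$ form a finite set of generators of $\mathcal I_n$. Consider the equations
$$dP_i(\pi x)\,(Ax+B\phi)=0\qquad\text{for all }i \tag{17}$$
as a linear system for $\phi$ over the field of rational functions on $V_{n+1}$. Substitution of $X_{n+1}$ embeds this field in the fraction field of $\mathcal A[[t]]$. In that larger field (17) has a solution, as we see by differentiating $P_i(X_n)=0$ and using (15). A linear system that is solvable in an extension field is solvable in the original field. So (17) has a rational solution $\phi=\alpha(x)$.

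We use a standard fact [13, Section 3.3]. The nonsingular points of $V_n$ form a nonempty Zariski open subset. Near each of them, $V_n$ is a smooth manifold with tangent spaces $\bigcap_i\ker dP_i$.

Since $V_{n+1}$ is irreducible, we can choose $x_\star\in V_{n+1}$ such that the denominators of $\alpha$ do not vanish at $x_\star$ and $\pi x_\star$ is nonsingular. By (16) and (17), there is a closed ball $\mathcal B\subset\mathcal X_{n+1}$, centered at $x_\star$, on a neighborhood of which $\alpha$ is smooth and
$$\pi x\in V_n\quad\Longrightarrow\quad Ax+B\alpha(x)\text{ is tangent to the manifold }V_n\text{ at }\pi x. \tag{18}$$

*Step 4: the regressor.* Let $g_1,\dots,g_m$ be a basis of $\mathcal S_{n+1}$. These functions are independent on some interval $[0,T_0]$. Hence there is $\chi=\operatorname{col}(\chi_1,\dots,\chi_m)$, smooth and compactly supported in $(0,T_0)$, such that $\int\chi_ig_{i'}$ equals $1$ for $i=i'$ and $0$ otherwise. Choose a smooth $\beta:[0,T_0]\to\mathbb R^q$ with $\beta(0)=\alpha(x_\star)$ and $\beta(T_0)=0$, whose components are independent modulo $\operatorname{span}\{\chi_i\}$.

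Let $t_j=j\Theta$ for $j\ge1$, where $\Theta>T_0+1$ and $\tau\le1/2$ are fixed below. Define $\phi$ successively around each $t_j$ as follows, and set it to zero elsewhere.

1. For $s\in[0,T_0]$, put $\phi(t_j-s)=\beta(s)+\Gamma_j\chi(s)$. The matrix $\Gamma_j$ is the unique one that gives $X_{n+1}(t_j)=x_\star$.
2. On $[t_j,t_j+\tau]$, put $\phi=\bar\alpha(X_{n+1})$, where $\bar\alpha$ is $\alpha$ composed with the nearest-point projection onto $\mathcal B$. This is a Volterra equation with a bounded Lipschitz nonlinearity, so it has a unique continuous solution.
3. On $[t_j+\tau,t_j+1]$, bring $\phi$ linearly to zero.

The $i$-th column of $\Gamma_j$ is
$$x_\star(g_i)-\int_0^{T_0}g_i\beta\,ds-\int_{\Theta-1}^\infty g_i(s)\phi(t_j-s)\,ds .$$
Put $\epsilon(\Theta)=\max_i\int_{\Theta-1}^\infty|g_i|\,ds$. There is a constant $C$, independent of $j$, $\Theta$ and $\tau$, such that
$$\sup_{[t_j-T_0,\,t_j+1]}|\phi|\le C\Big(1+\epsilon(\Theta)\sup_{[0,\,t_j-T_0]}|\phi|\Big).$$
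Choose $\Theta$ with $2C\epsilon(\Theta)\le1$. By induction $|\phi|\le2C$, and the $\Gamma_j$ are bounded. Moreover,
$$\Big|\frac d{dt}X(g_i)\Big|\le2C\big(\|g_i'\|_1+|g_i(0)|\big).$$
We can therefore choose $\tau$, independently of $j$, so that $X_{n+1}$ stays in $\mathcal B$ on $[t_j,t_j+\tau]$. The same bounds show that $\phi$, which is continuous, is globally Lipschitz.

On $[t_j,t_j+\tau]$, regard the coordinates of $X_{n+1}$ other than $X_n$ as given continuous functions of time. Then (15) is an ordinary differential equation for $X_n$, smooth in $X_n$. By (18), its vector field is tangent to $V_n$. Since $X_n(t_j)\in V_n$ and $V_n$ is closed, uniqueness of solutions keeps $X_n$ in $V_n$. Thus $\Delta_N=0$ throughout the interval.

Finally, the choice of $\beta$ gives $\delta>0$ such that, for all $v$ and $j$,
$$\int_{t_j-T_0}^{t_j}(v^\top\phi)^2ds\ge\operatorname{dist}^2_{\mathcal L_2}\big(v^\top\beta,\operatorname{span}\{\chi_i\}\big)\ge\delta|v|^2 .$$
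So $\phi$ is $(2\Theta,\delta)$-PE and is IE on $[0,\Theta]$. ∎

We add four remarks on the scope of these results.

**Remark 1.** Three features of Proposition 2 cannot be removed.

- *Exceptional times.* For any bank, the condition $(h*u)(1)=0$ has finite codimension. Taking $q$ independent solutions $u$ on $[0,1]$ as the components of $\phi$ gives $G(1)>0$ and $\Phi(1)=0$.
- *The non-rational filter in* **P1**. For a rational bank, the same argument returns the whole filter state to zero at $t=1$. Setting $\phi=0$ afterwards gives $\Phi\equiv0$ on $[1,\infty)$, so the bank is not faithful.
- *A continuity condition in* **P2**. The scalar regressor $\sin t^2$ is PE, but its shifts tend weak-$*$ to zero. Hence $\Phi(t)\to0$ for every integrable $h$.

**Remark 2.** One may ask only that IE of $\phi$ on an interval imply IE of $\Delta_N$ on the same interval. For $q\ge2$, the least size of a regular bank with this property is $2q-2$ or $2q-1$.

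For the upper bound, let $\mu$ have infinite support, and use the filters $p^i/D$ for $0\le i<q$ and $p^i\mathcal K/D$ for $0\le i<q-1$. By the last assertion of Lemma 1, the proof of **P1** applies at all but countably many times with $z(t)\ne0$. Let $\phi$ be IE on $[t_0,t_1]$, and let $t'<t_1$ be the last time at which $G(t)-G(t_0)$ is singular. On $(t',t_1)$ we have $G>0$. Also $z\not\equiv0$ there, since $\phi$ does not vanish almost everywhere. Thus $\Delta_N\not\equiv0$ on that interval.

For the lower bound, let $\ell\le2q-3$. Apply Proposition 3 with $q-1$ parameters, and append a nonzero component supported in $[\Theta,\Theta+\tau]$. The resulting regressor is IE on $[0,\Theta+\tau]$, while $\Delta_N\equiv0$ there.

**Remark 3.** By causality, **P1** extends to locally bounded regressors, including those generated in closed loop. Consider also a single-output system $\dot x=A(t)x$, $y=C(t)x$, of order $q$, with locally bounded measurable coefficients. If $\Psi$ is its transition matrix from time zero, it has the form (1) with $\phi^\top=C\Psi$. Then $Y(t)=\Phi(t)\Psi^{-1}(t)x(t)$. The same $2q$ filters therefore give a KKL map for every such system. This map is injective at all but countably many $t$ for which the system is observable on $[0,t]$.

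**Remark 4.** The number $2q$ counts filter outputs, not states. The constants $m_\star$ and $c$ in **P2** come from compactness and are not explicit. Proposition 3 does not cover irregular banks, such as those with delays or singular kernels. It also does not assert that $\Delta_N$ fails to be PE over long windows. The least number of filters needed for **C1** alone remains open.

## V. An Example

Let $q=2$, and let $\varpi$ be smooth, positive on $(0,1)$ and zero elsewhere. Following Peano's observation that independent functions can have a vanishing Wronskian [14], take
$$z(t)=\operatorname{col}\big(\varpi(t),\varpi(t-1)\big),\qquad\phi=D(p)z .$$
Then $G(t)>0$ exactly when $t>1$. The determinant produced by Lion's filters (3) is a multiple of $z_1\dot z_2-z_2\dot z_1$, which is identically zero. With those filters the estimator never moves.

Now use (5), with any $\mu$ that has at least two support points. For $1<t<2$, the vector $z(t)$ is a positive multiple of $\operatorname{col}(0,1)$, and the first entry of $x_0(t)$ is positive. By (7), $\Phi(t)$ has rank two.

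For $t\ge2$, define the positive measure
$$d\mu_t(\lambda)=e^{-\lambda t}\Big(\int_0^1e^{\lambda s}\varpi(s)\,ds\Big)d\mu(\lambda).$$
Then $x_n(t)=\int(-\lambda)^n\operatorname{col}(1,e^\lambda)\,d\mu_t(\lambda)$, and
$$\det[x_0(t),x_1(t)]=-\frac12\iint(\lambda-\lambda')(e^\lambda-e^{\lambda'})\,d\mu_t(\lambda)\,d\mu_t(\lambda')<0 .$$
Hence $\Delta_N(t)>0$ at exactly those times at which the data determine $\theta$.

## Appendix

The first lemma is a pointwise relative of the classical results on vanishing Wronskians [15].

**Lemma 1.** Let $z\in C^{q-1}(\mathbb R;\mathbb R^q)$ and $x_0,x_1,\ldots\in C^1(\mathbb R;\mathbb R^q)$ satisfy $\dot x_n=x_{n+1}+k_nz$, with real constants $k_n$. For all $t$ outside a countable set, every $x_n(t)$ lies in
$$\operatorname{span}\{z(t),\dots,z^{(q-1)}(t),\,x_0(t),\dots,x_{q-1}(t)\}.$$
If in addition $z(t)\ne0$, then $x_{q-1}(t)$ can be omitted from this list.

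*Proof.* Consider all finite exterior products $W$ of the $C^1$ functions $z,\dots,z^{(q-2)},x_0,x_1,\dots$. There are countably many of them. Let $\mathcal E$ be the set of times at which $W(t)=0$ and $\dot W(t)\ne0$ for some such $W$. Such a time is an isolated zero of $W$, so $\mathcal E$ is countable.

Fix $t\notin\mathcal E$. If $z(t),\dots,z^{(q-1)}(t)$ are independent, there is nothing to prove. Otherwise, let $r\le q-1$ be the first index for which $z^{(r)}(t)$ lies in the span of its predecessors. Then let $m\ge0$ be the first index for which
$$x_m(t)\in V:=\operatorname{span}\{z(t),\dots,z^{(r-1)}(t),\,x_0(t),\dots,x_{m-1}(t)\}.$$
The listed vectors form a basis of $V$, so $m\le q-r$. Also $z(t)\in V$.

By the choice of $r$ and $m$, the derivative at $t$ of each listed function belongs to $V$. Let $W_0$ be the exterior product of the listed functions, with $W_0=1$ if the list is empty. Then $W_0(t)\ne0$, and $\dot W_0(t)$ is a multiple of $W_0(t)$.

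Suppose that $x_n(t)\in V$. Then $W_0\wedge x_n$ vanishes at $t$. Since $t\notin\mathcal E$, so does its derivative:
$$0=\dot W_0(t)\wedge x_n(t)+W_0(t)\wedge\dot x_n(t)=W_0(t)\wedge x_{n+1}(t).$$
Hence $x_{n+1}(t)\in V$. As $x_0(t)\in V$, induction shows that all the $x_n(t)$ lie in $V$. If $z(t)\ne0$, then $r\ge1$ and $m\le q-1$, which gives the last assertion. ∎

**Lemma 2.** Let $S\subset\mathbb R[p]^d$ be a real subspace of dimension at most $2q-1$. At least one of the following holds.

(a) $S$ has a subspace $S_0$, of dimension at least $q$, contained in a one-dimensional $\mathbb R(p)$-subspace of $\mathbb R(p)^d$.

(b) There are distinct reals $s_1,\dots,s_q$ and vectors $c_1,\dots,c_q\in\mathbb R^d$ such that the functionals $\sigma\mapsto c_j^\top\sigma[s_j]$ on $S$ sum to zero, and their common kernel $U$ has dimension at most $q$.

*Proof.* Choose real numbers $s_1,s_2,\dots$ that are algebraically independent over the field generated by the coefficients of a basis of $S$. For a finite index set $J$, put
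$$S_J=\{\sigma\in S:\sigma[s_j]=0\ \ \forall j\in J\}.$$
By algebraic independence, $\dim S_J=\kappa(|J|)$ depends only on $|J|$. A nonzero polynomial vector has finitely many zeros, so $\kappa$ decreases strictly until it reaches zero.

Suppose first that $\kappa(n)\le2(q-n)-1$ for all $n<q$. Then $\kappa(q)=0$. Lemma 3 below, applied with $R_j\sigma=\sigma[s_j]$, gives (b).

Otherwise, take the first $n<q$ with $\kappa(n)\ge2(q-n)$. Then $n\ge1$, and strict decrease forces
$$\kappa(n-1)=\kappa(n)+1=2(q-n)+1 .$$
Let $|J|=n-1$. Evaluation at each $s_j$ with $j\notin J$ has rank one on $S_J$. The $2\times2$ minors formed from any two elements of $S_J$ thus have infinitely many zeros, and vanish identically. So $S_J$ spans a line $\Lambda_J$ in $\mathbb R(p)^d$.

If $J$ and $J'$ differ by the exchange of one index, then $S_J\cap S_{J'}$ has dimension $\kappa(n)>0$, and so $\Lambda_J=\Lambda_{J'}$. All these lines therefore coincide. Let $S_0$ be the intersection of $S$ with this common line. It contains every $S_J$ with $|J|=n-1$.

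Starting from $S_0$, impose $n-1$ vanishing conditions one at a time, choosing each point $s_j$ so that the dimension drops. This is possible because the subspace reached at each stage contains some $S_J\ne0$. The final subspace is one of the $S_J$. Hence
$$\dim S_0\ge\kappa(n-1)+n-1=2q-n>q,$$
which gives (a). ∎

**Lemma 3.** Let $S$ be a finite-dimensional real vector space, and let $R_1,\dots,R_q:S\to\mathbb R^d$ be linear. For $B\subseteq\bar q$, put $S^B=\bigcap_{j\notin B}\ker R_j$, with $S^{\bar q}=S$. Assume that $S^\emptyset=0$, and that $\dim S^B\le2|B|-1$ for every nonempty $B$. Then there is $c=(c_1,\dots,c_q)$ with $\sum_jc_j^\top R_j=0$ such that
$$U(c):=\bigcap_j\ker(c_j^\top R_j)$$
has dimension at most $q$.

*Proof.* We use induction on $q$. For $q=1$, take $c=0$.

Let $q\ge2$ and $R=\operatorname{col}(R_1,\dots,R_q)$. This map is injective, and the admissible vectors $c$ form the space $\mathcal N=(\operatorname{im}R)^\perp$. Define $E(c):S\to\mathbb R^q$ by $E(c)\sigma=(c_j^\top R_j\sigma)_j$, so that $U(c)=\ker E(c)$.

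Let $B$ be a nonempty proper subset of $\bar q$. The space $S^B$, with the maps $R_j$ for $j\in B$, satisfies the hypotheses of the lemma. Any admissible vector $(c_j)_{j\in B}$ for these data extends to an element of $\mathcal N$. Indeed, a functional that vanishes on $S^B$ has the form $\sum_{j\notin B}c_j^\top R_j$. By induction, the condition
$$\dim\big(U(c)\cap S^B\big)\le|B| \tag{19}$$
therefore holds on a nonempty Zariski open subset of $\mathcal N$. Choose $c\in\mathcal N$ that satisfies (19) for all such $B$ and also maximizes $\operatorname{rank}E(c)$ over $\mathcal N$.

Suppose that $\dim U(c)\ge q+1$. Then $\operatorname{rank}E(c)\le q-2$. So there is $w\in\mathbb R^q$, with entries not all equal, such that $w^\top E(c)=0$.

We now use the maximal-rank argument of Flanders [16]. For every $c'\in\mathcal N$,
$$E(c')\,U(c)\subseteq\operatorname{im}E(c),$$
since otherwise $E(c+\epsilon c')$ would have larger rank for small $\epsilon\ne0$. Multiplying by $w^\top$ gives, for each $\sigma\in U(c)$,
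$$\sum_jw_j\,c_j'^\top R_j\sigma=0\qquad\forall c'\in\mathcal N .$$
Thus $(w_jR_j\sigma)_j$ lies in $\mathcal N^\perp=\operatorname{im}R$, and equals $R\sigma'$ for some $\sigma'\in S$. We have $c_j^\top R_j\sigma'=w_jc_j^\top R_j\sigma=0$, so $\sigma'\in U(c)$.

The space $R\,U(c)$ is therefore invariant under $\operatorname{diag}(w_1I_d,\dots,w_qI_d)$. It is then the direct sum of its intersections with the eigenspaces of this matrix. Since $R$ is injective,
$$U(c)=\bigoplus_B\big(U(c)\cap S^B\big),$$
where $B$ runs over the level sets of $j\mapsto w_j$. These sets are proper and partition $\bar q$. By (19), $\dim U(c)\le q$, a contradiction. ∎
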